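\documentclass[a4paper, 10pt, onecolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\rr}{\mathbb{R}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A short convergence proof\\ for distributed set membership estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns networks of agents that estimate a parameter by averaging their estimates and projecting onto shrinking convex feasible sets. Farina, Garulli and Giannitrapani proved that all the estimates tend to one point compatible with every measurement. We give a short proof under the same assumptions, using one elementary inequality and the Bolzano--Weierstrass theorem. The idea is to take a cluster point as far as possible from a feasible point and to follow it backward in time through the graph. No Perron vector, consensus theorem or perturbation estimate is needed. The argument is also applied to time-varying graphs.
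\end{abstract}

\section{Introduction}
\label{sec:intro}

In set membership estimation, a bound on the noise turns each measurement into a set containing the unknown parameter. An estimator is called \emph{interpolatory} if its output lies in all these sets \cite{MV91}. When the measurements arrive over time at different nodes of a network, no node knows all the constraints, and their number grows without bound.

Farina, Garulli and Giannitrapani \cite{FGG19} studied two algorithms for this problem. In the incremental one, a single estimate travels around a ring and is projected by each node in turn. In the distributed one, all the nodes average and project in parallel. Both were shown to be asymptotically interpolatory when the sets are convex. The distributed case is the harder one. Its proof weights the squared errors by the Perron vector of the averaging matrix, shows that the projection corrections vanish, and obtains agreement from the input-to-state stability of linear consensus. The same authors later treated time-varying graphs, building on results about constrained consensus \cite{FGG19b}, and asynchronous networks \cite{FGG22}.

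For sets that do not change with time, the distributed iteration is the constrained consensus algorithm of \cite{NOP10}, which has been analyzed in several ways. Nedi\'c and Liu \cite{NL17} combine a variance identity with an absolute probability sequence, which for a fixed graph is again the Perron vector. Proskurnikov and Cao \cite{PC17} prove a consensus theorem for recurrent inequalities, apply it to the distances from a feasible point, and conclude through a result of Lin and Ren \cite{LR14}; see also \cite{PCC20}. The approach closest to ours is that of Fullmer and Morse \cite{FM18}. They work with the largest distance from a feasible point, prove that long compositions of the updates are paracontractions, and invoke the convergence theorem of \cite{EKN92} for finite families of such maps. Maximum distance arguments go back at least to the study of asynchronous iterations \cite{TBT90}.

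In this note, we also use the largest distance from a feasible point, but we use it to locate the limit directly. If an estimate is almost as far from that point as the farthest estimate of the previous step, then it almost coincides with each estimate from which it was computed. A farthest cluster point therefore passes from a node to its neighbors, one step earlier, and after $N$ steps it is shared by all $N$ nodes. This gives agreement and feasibility together, and it replaces the auxiliary theorems listed above. This backward step is the contribution of the note. The inequality behind it is standard, and so is the final passage from a subsequence to the whole sequence by Fej\'er monotonicity \cite{BB96}.

Section~\ref{sec:form} recalls the two algorithms. Section~\ref{sec:conv} proves both convergence theorems of \cite{FGG19}, the main one being Theorem~\ref{th:dist}. Section~\ref{sec:tv} carries the proof over to time-varying graphs, and Section~\ref{sec:concl} contains some closing comments.

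\section{Problem formulation}
\label{sec:form}

\subsection{Preliminaries}

The Euclidean norm is written $\norm{\cdot}$. For a nonempty closed convex set $Z\subseteq\rr^n$, the point of $Z$ nearest to $p$ is written $P_Z[p]$. If $q=P_Z[p]$ and $w\in Z$, then
\begin{equation}
\label{eq:angle}
(p-q)^\top(q-w)\geq 0 .
\end{equation}
Indeed, the segment from $q$ to $w$ lies in $Z$, so $\norm{p-q+t(q-w)}^2$ attains its minimum over $t\in[0,1]$ at $t=0$, and its derivative there is nonnegative.

\subsection{Set membership estimation}

The setting is that of \cite{FGG19}. There are $N$ nodes, linked by a directed graph $\mathcal G$ in which an edge $(j,i)$ means that $i$ receives the estimate of $j$. At each time $k\geq1$, node $i$ acquires a measurement set $M_i(k)\subseteq\rr^n$. The local feasible sets and the global asymptotic feasible set are
$$
X_i(k)=\bigcap_{m=1}^k M_i(m),\qquad X=\bigcap_{i=1}^N\ \bigcap_{k\geq1}X_i(k).
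$$
The estimate held by node $i$ at time $k$ is $x_i(k)\in\rr^n$.

\subsubsection{Incremental algorithm}

Starting from any $x_N(0)$, and writing $x_0(k)$ for $x_N(k-1)$, the nodes compute in turn
\begin{equation}
\label{eq:inc}
x_i(k)=P_{X_i(k)}[x_{i-1}(k)],\qquad i=1,\dots,N,\quad k\geq1 .
\end{equation}

\subsubsection{Distributed algorithm}

Starting from any $x_1(0),\dots,x_N(0)$, and given weights $a_{ij}$, the nodes compute in parallel
\begin{equation}
\label{eq:dist}
x_i(k)=P_{X_i(k)}\Big[\sum_{j=1}^N a_{ij}\,x_j(k-1)\Big],\qquad i=1,\dots,N,\quad k\geq1 .
\end{equation}

\section{Convergence analysis}
\label{sec:conv}

\subsection{Incremental algorithm}

The four assumptions of this section are those of \cite{FGG19}. The first two concern the sets and apply to both algorithms.

\begin{assumption}
\label{ass:convex}
Every $M_i(k)$ is closed and convex. \qed
\end{assumption}

\begin{assumption}
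\label{ass:nonempty}
$X\neq\emptyset$. \qed
\end{assumption}

For either algorithm and any times $k_h\to\infty$,
\begin{equation}
\label{eq:feas}
x_i(k_h)\to\hat x\ \text{ for all } i\quad\Longrightarrow\quad \hat x\in X,
\end{equation}
because $x_i(k_h)$ lies in the closed set $X_i(m)$ as soon as $k_h\geq m$. The only lemma we need is a form of the familiar three-point inequality for least squares.

\begin{lemma}
\label{lem:three}
Let $Z\subseteq\rr^n$ be closed and convex, and let $w\in Z$. Let $p=\sum_j\lambda_jp_j$ be a finite convex combination of points of $\rr^n$, and let $q=P_Z[p]$. Then
$$
\norm{q-w}^2+\sum_j\lambda_j\norm{p_j-q}^2\leq\max_j\norm{p_j-w}^2 .
$$
\end{lemma}

\begin{proof}
Writing $p_j-w=(p_j-q)+(q-w)$, squaring and averaging gives
$$
\sum_j\lambda_j\norm{p_j-w}^2=\norm{q-w}^2+\sum_j\lambda_j\norm{p_j-q}^2+2(p-q)^\top(q-w).
$$
The left side is at most the maximum, and the last term is nonnegative by \eqref{eq:angle}.
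\end{proof}

For the incremental algorithm, the classical argument for cyclic projections suffices, as in \cite{FGG19}. It is included for completeness.

\begin{theorem}[{\cite[Theorem 1]{FGG19}}]
\label{th:inc}
Under Assumptions~\ref{ass:convex} and~\ref{ass:nonempty}, the $N$ sequences $\{x_i(k)\}$ generated by \eqref{eq:inc} converge to one and the same point of $X$.
\end{theorem}

\begin{proof}
List the estimates in the order of their computation, $y((k-1)N+i)=x_i(k)$. For every $w\in X$, Lemma~\ref{lem:three} with a single point gives
$$
\norm{y(t+1)-w}^2+\norm{y(t)-y(t+1)}^2\leq\norm{y(t)-w}^2 .
$$
So $\norm{y(t)-w}$ is nonincreasing, $y(t)$ is bounded, and $y(t+1)-y(t)\to0$. Take a convergent subsequence $x_1(k_h)\to\hat x$. Each $x_i(k_h)$ comes fewer than $N$ places later in the list, so it also tends to $\hat x$, and $\hat x\in X$ by \eqref{eq:feas}. Then $\norm{y(t)-\hat x}$ is nonincreasing and has a subsequence tending to zero, so it tends to zero.
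\end{proof}

\subsection{Distributed algorithm}

The other two assumptions concern the network.

\begin{assumption}
\label{ass:graph}
$\mathcal G$ contains a directed path from each node to every other node. \qed
\end{assumption}

\begin{assumption}
\label{ass:weights}
The matrix $(a_{ij})$ is nonnegative, with unit row sums and positive diagonal. An off-diagonal entry $a_{ij}$ is positive exactly when $(j,i)$ is an edge of $\mathcal G$. \qed
\end{assumption}

\begin{theorem}[{\cite[Theorem 2]{FGG19}}]
\label{th:dist}
Under Assumptions~\ref{ass:convex}--\ref{ass:weights}, the $N$ sequences $\{x_i(k)\}$ generated by \eqref{eq:dist} converge to one and the same point of $X$.
\end{theorem}

\begin{proof}
For $w\in X$, let $V_w(k)=\max_i\norm{x_i(k)-w}^2$. By Lemma~\ref{lem:three}, for all $i,j$ and $k\geq1$,
\begin{equation}
\label{eq:key}
\norm{x_i(k)-w}^2+a_{ij}\norm{x_j(k-1)-x_i(k)}^2\leq V_w(k-1).
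\end{equation}
In particular, $V_w$ is nonincreasing and the estimates are bounded. Fix $w\in X$ and let $d=\lim_k V_w(k)$. Some node $r$ attains the maximum in $V_w(k)$ for infinitely many $k$. Among these times, choose $k_h\to\infty$ so that $x_r(k_h)$ converges. Its limit $\hat x$ satisfies $\norm{\hat x-w}^2=d$.

For any fixed integer $s\geq0$, as $h\to\infty$,
\begin{equation}
\label{eq:back}
x_i(k_h-s)\to\hat x\ \text{ and }\ a_{ij}>0\quad\Longrightarrow\quad x_j(k_h-s-1)\to\hat x .
\end{equation}
Indeed, in \eqref{eq:key} with $k=k_h-s$, the first term and the right side both tend to $d$, so the second term tends to zero.

Every node $j$ has a walk to $r$ of exactly $N$ steps with positive weights: take a shortest path and pad it using $a_{jj}>0$. Applying \eqref{eq:back} along this walk, from $r$ back to $j$, gives $x_j(k_h-N)\to\hat x$ for every $j$. Hence $\hat x\in X$ by \eqref{eq:feas}, and so $V_{\hat x}$ is nonincreasing. Since $V_{\hat x}(k_h-N)\to0$, it follows that $V_{\hat x}(k)\to0$.
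\end{proof}

If $X$ consists of the true parameter alone, both algorithms therefore recover it. These are the two corollaries of \cite{FGG19}.

\begin{remark}
The proof in \cite{FGG19} bounds the averaging step by Jensen's inequality, which discards the disagreement between the nodes. What remains controls only the projection corrections, so agreement has to be recovered from a stability theorem (Lemma~4 there). Inequality \eqref{eq:key} keeps the disagreement. One could now sum such inequalities against the Perron vector (Lemma~3 there), in the spirit of \cite{NL17}. The choice of $\hat x$ makes this unnecessary too, because at distance $\sqrt d$ from $w$ there is no slack in \eqref{eq:key} in the limit. Finally, \eqref{eq:back} involves only the trajectory, not the update maps. Unlike in the route through \cite{EKN92}, it does not matter that infinitely many different projections occur.
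\end{remark}

\begin{remark}
Connectivity and the positive diagonal were used only to obtain walks of a common length. The proof thus holds unchanged for any row-stochastic matrix having an entrywise positive power, with the exponent in place of $N$.
\end{remark}

\section{Application to time-varying graphs}
\label{sec:tv}

Since no eigenvector is involved, the weights may change with time. We illustrate this with jointly strongly connected graphs, for which convergence was established in \cite{FGG19b}. This section is not needed for Theorems~\ref{th:inc} and~\ref{th:dist}. Replace $a_{ij}$ by $a_{ij}(k)$ in \eqref{eq:dist}.

\begin{assumption}
\label{ass:tv}
Each matrix $(a_{ij}(k))$ is nonnegative, with unit row sums and positive diagonal. All positive weights are at least a fixed $\alpha>0$. There is an integer $B\geq1$ such that, over any $B$ consecutive times, the edges $(j,i)$ with $a_{ij}(k)>0$ at least once form a strongly connected graph on the $N$ nodes. \qed
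\end{assumption}

\begin{theorem}[cf.\ \cite{FGG19b}]
\label{th:tv}
Under Assumptions~\ref{ass:convex}, \ref{ass:nonempty} and~\ref{ass:tv}, the $N$ sequences $\{x_i(k)\}$ converge to one and the same point of $X$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:key} holds with $a_{ij}(k)$ in place of $a_{ij}$. Choose $w$, $d$, $r$, $k_h$ and $\hat x$ as before, with $k_h>L$, where $L=NB$.

To construct the walks, fix $h$ and define
$$
S_0=\{r\},\qquad S_{s+1}=\{j:\ a_{ij}(k_h-s)>0\text{ for some }i\in S_s\},\quad 0\leq s<L .
$$
The positive diagonal gives $S_s\subseteq S_{s+1}$. If $s\leq L-B$ and $S_s$ misses a node, then some edge enters $S_s$ from outside at one of the times $k_h-s,\dots,k_h-s-B+1$, so $S_{s+B}$ is strictly larger than $S_s$. Thus $S_L$ contains every node.

Consequently, given $j$, for each $h$ there are nodes $i(h,0)=r,\ i(h,1),\ \dots,\ i(h,L)=j$ with $a_{i(h,s),\,i(h,s+1)}(k_h-s)\geq\alpha$ for $0\leq s<L$. Put $p_h(s)=x_{i(h,s)}(k_h-s)$. By \eqref{eq:key},
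$$
\norm{p_h(s)-w}^2+\alpha\norm{p_h(s+1)-p_h(s)}^2\leq V_w(k_h-s-1).
$$
As in \eqref{eq:back}, $p_h(s)\to\hat x$ implies $p_h(s+1)\to\hat x$. Starting from $s=0$, we obtain $x_j(k_h-L)\to\hat x$ for every $j$. So $\hat x\in X$ by \eqref{eq:feas}, and the nonincreasing sequence $V_{\hat x}(k)$ tends to zero.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Both convergence theorems of \cite{FGG19} have been derived, under their original assumptions, from one inequality and the compactness of closed balls in $\rr^n$. For the distributed algorithm, following a farthest cluster point backward along the graph removes the need for any result on stochastic matrices or linear consensus. Time-varying graphs require only a different construction of the walks.

Like the original proof, the argument gives no rate of convergence. A rate would require further information on how the local sets shrink and how they intersect.

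\end{document}
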